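\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\D}{\mathbb D}
\newcommand{\W}{\mathbb W}
\newcommand{\e}{\mathrm e}
\newcommand{\imag}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Exp}{\mathbb E}
\DeclareMathOperator{\Prob}{\mathbb P}

\begin{document}

\title{Self-normalization without Asymptotic Linearity}
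\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-normalized confidence intervals are usually justified by a linearization of the estimator and an invariance principle. We show that neither is needed. If an estimator is asymptotically invariant under cyclic shifts of the innovations and jointly asymptotically normal across subsamples, then the usual Brownian critical values are valid at every level. We determine when they are exact, and construct a dyadic normalizer, free of tuning parameters, for which they are always exact under uniform square integrability. The results apply to integrals of non-linear functions of a spectral density. For Gaussian linear processes, we also prove that the self-normalized statistic based on the transformed sequential periodogram has a pivotal limit if and only if the function is, up to affine changes, a power or the logarithm.
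\end{abstract}

\section{Introduction}\label{Sec1}

Autocovariances, the one-step prediction error and many other characteristics of a stationary time series are expressed through integrals
\begin{align}\label{eqPhi}
    \Phi=\int_{-\pi}^{\pi}w(\lambda)\phi(f(\lambda))\,\dd\lambda
\end{align}
of its spectral density $f$. Estimators based on transforms of the periodogram are asymptotically normal \citep{Taniguchi1980,FayEtAl2002}, with a variance that depends on $f$ and on fourth-order cumulants. Self-normalization \citep{Lobato2001,Shao2010} removes this variance. The estimation error is divided by the fluctuation of estimates from growing subsamples, and critical values are computed from a Brownian motion. \citet{DetteKuehnert2026} justified this procedure for linear $\phi$. For $\phi(x)=x^2$ they found a second, independent Gaussian component in the sequential limit, so that the Brownian limit is lost. They asked which functions $\phi$ admit a pivotal limit.

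The obstacle is not confined to spectral analysis. The general theory of \citet[Theorems 2.1 and 3.1]{Shao2010} requires the estimator to be an average of influence functions, up to a remainder that is negligible across subsamples, and it requires an invariance principle for this average. The method has since been developed in many directions; see, for instance, \citet{DetteKokotVolgushev2020,vanDelftDette2024,ZhangShao2026,KuttaShao2026}. It also covers degenerate statistics whose limit is a single time-changed Brownian motion \citep{WangShao2020}. However, limits with several components of unknown relative size occur naturally, for example for $U$-processes with size-dependent kernels \citep{DoeblerEtAl2022}. We are not aware of a validity result for recursive self-normalization in that situation.

This article gives one, without identifying the sequential limit or assuming that it exists. Linearity is replaced by a symmetry: the estimator should treat all time points alike, in the sense of invariance under cyclic shifts. We obtain three conclusions.
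\begin{enumerate}
\item The usual self-normalized interval has at least its nominal asymptotic coverage, at every level. Coverage is exact if and only if an orthogonality condition holds (Theorem~\ref{Thm1}).
\item A normalizer built from dyadic blocks always has exactly the Brownian limit (Theorem~\ref{Thm2}). This yields pivotal inference for non-linear integrals \eqref{eqPhi}, with the critical values of the linear case. These critical values also remain valid for the statistic based on the sequential periodogram (Theorem~\ref{Thm3}).
\item The latter statistic is pivotal over Gaussian linear processes precisely for powers and the logarithm. Among polynomials, only affine functions remain pivotal when non-Gaussian innovations are allowed (Theorem~\ref{Thm4}). This answers the question of \citet{DetteKuehnert2026} for transformed-periodogram estimators.
\end{enumerate}

The first conclusion has two relatives. The jackknife overestimates the variance of a symmetric statistic in expectation \citep{EfronStein1981}, and the $t$-test is conservative at small levels for independent normal observations with unequal variances \citep{BakirovSzekely2006,IbragimovMueller2010}. We borrow the Hoeffding decomposition from the former and the reduction to an indefinite quadratic form from the latter. The new link is that cyclic symmetry bounds all correlation determinants of the recursive estimates from below by their Brownian values, and that these determinants control the entire two-sided tail of the self-normalized ratio. The second conclusion is related to batching and sectioning \citep[see][]{HeLam2021}, which lead to a $t$-distribution once a number of blocks has been chosen.

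Section~\ref{Sec2} states the results, and Section~\ref{Sec3} discusses their scope. Section~\ref{Sec4} contains the proofs, which rely on three lemmas in Appendix~\ref{Sec5}.

\section{Results}\label{Sec2}

\subsection{General estimators}\label{Sec21}

Let $(\varepsilon_k)_{k\in\Z}$ be i.i.d., and let $X_k=g((\varepsilon_{k+j})_{j\in\Z})$ for a measurable map $g$. Both sequences may take values in arbitrary measurable spaces. A parameter $\theta\in\R$ is estimated by measurable functions $t_n$. For a \emph{block} $I=\{a+1,\dots,a+n\}$ and a constant $\sigma>0$, put
\[
    T(I)\coloneqq t_n(X_{a+1},\dots,X_{a+n}),\qquad Z(I)\coloneqq\sqrt n\,(T(I)-\theta)/\sigma .
\]
We write $T_n$ and $Z_n$ if $a=0$. The following conditions will be used.
\begin{itemize}
\item[(A1)] We have $Z_n=u_n(\varepsilon_1,\dots,\varepsilon_n)+o_{\Prob}(1)$ for measurable functions $u_n$ that are \emph{cyclic}, that is, $u_n(e_1,\dots,e_n)=u_n(e_2,\dots,e_n,e_1)$.
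\item[(A2)] We have $Z_n\dto\mathcal N(0,1)$. For every $d$ and all blocks $I_{1,N},\dots,I_{d,N}\subset\{1,\dots,N\}$ with lengths of order $N$, each weak limit point of $(Z(I_{1,N}),\dots,Z(I_{d,N}))$ is Gaussian.
\item[(A3)] The sequence $(Z_n^2)$ is uniformly integrable.
\end{itemize}
Condition (A2) prescribes no correlations and does not require them to converge. No tightness of a process is assumed.

Fix a non-zero Borel measure $\nu$ on $(0,1)$ with $\int s^{-1}\nu(\dd s)<\infty$. With a standard Brownian motion $\B$, define
\[
    V_N\coloneqq\bigg(\int\big(T_{\lceil sN\rceil}-T_N\big)^2\nu(\dd s)\bigg)^{1/2},\qquad
    \W\coloneqq\frac{\B(1)}{\big(\int s^{-2}(\B(s)-s\B(1))^2\,\nu(\dd s)\big)^{1/2}} .
\]
Up to rounding, $\nu(\dd s)=s^2\dd s$ gives the normalizer of \citet{Shao2010}. Lebesgue measure on $\D\coloneqq[1/2,1]$ gives the limit in \citet{DetteKuehnert2026}. A ratio with denominator zero is read as $\infty$.

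\begin{theorem}\label{Thm1}
\begin{itemize}
\item[\textnormal{(a)}] Under \textnormal{(A1)} and \textnormal{(A2)}, for every $c>0$,
\[
    \limsup_{N\to\infty}\Prob\big(|T_N-\theta|\ge cV_N\big)\le\Prob(|\W|\ge c).
\]
\item[\textnormal{(b)}] Under \textnormal{(A1)--(A3)}, the following statements are equivalent:
\begin{itemize}
\item[\textnormal{(i)}] $\Prob(|T_N-\theta|\ge cV_N)\to\Prob(|\W|\ge c)$ for some $c>0$;
\item[\textnormal{(ii)}] $N\int\Exp\big[(T_N-T_{\lceil sN\rceil})(T_N-\theta)\big]\nu(\dd s)\to0$;
\item[\textnormal{(iii)}] $(T_N-\theta)/V_N\dto\W$.
\end{itemize}
\end{itemize}
\end{theorem}

Thus the Brownian case is the least favorable one. Under (A3), the interval $T_N\pm cV_N$ has length $O_{\Prob}(N^{-1/2})$, so that any excess coverage costs nothing in the rate.

Exact coverage can be restored by changing the subsamples. Put $n_\ell\coloneqq\lfloor N/2^\ell\rfloor$ and $I_{0,1}\coloneqq\{1,\dots,N\}$. As long as $n_{\ell+1}\ge1$, let $I_{\ell+1,2k-1}$ and $I_{\ell+1,2k}$ consist of the first and the last $n_{\ell+1}$ elements of $I_{\ell,k}$, respectively. With $\Lambda(x)\coloneqq\max(0,\min(x,1-x))$, define
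\begin{align}\label{eqC}
    C_N(s)\coloneqq\sum_{\ell\ge0:\,n_{\ell+1}\ge1}\ \sum_{k=1}^{2^\ell}
    \frac{T(I_{\ell+1,2k-1})-T(I_{\ell+1,2k})}{2^{\ell+1}}\,\Lambda(2^\ell s-k+1).
\end{align}

\begin{theorem}\label{Thm2}
Under \textnormal{(A1)--(A3)}, as $N\to\infty$,
\[
    \frac{T_N-\theta}{\big(\int s^{-2}C_N^2(s)\,\nu(\dd s)\big)^{1/2}}\dto\W .
\]
\end{theorem}

The sum \eqref{eqC} imitates the L\'evy--Ciesielski construction of the Brownian bridge. For the sample mean, with $N$ a power of two, we have $C_N(m/N)=(m/N)(T_m-T_N)$. The dyadic and the recursive normalizer are therefore two extensions of the same classical statistic.

\begin{remark}
\begin{itemize}
\item[\textnormal{(a)}] For i.i.d.\ data, every symmetric statistic satisfies \textnormal{(A1)}. The condition also holds if $Z_n=n^{-1/2}\sum_{k\le n}Y_k+o_{\Prob}(1)$ for a centered causal process $(Y_k)$ with summable $L^2$ physical dependence coefficients \citep{Wu2005}. Indeed, one may condition $Y_k$ on its last $\lfloor n^{1/4}\rfloor$ innovations and read their indices modulo $n$. Theorem~\ref{Thm1} uses \textnormal{(A2)} only for blocks that start at $1$.
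\item[\textnormal{(b)}] Condition \textnormal{(A1)} cannot be dropped. For i.i.d.\ normal data, the weighted mean with weights $k^{-a}$, $0<a<1/2$, satisfies \textnormal{(A2)} and \textnormal{(A3)}. The correlation of $T_{\lceil sN\rceil}$ and $T_N$ tends to $s^{1/2-a}$. As $a\uparrow1/2$, the limit law of $|T_N-\theta|/V_N$ concentrates at $(\int(s^{-1/2}-1)^2\nu(\dd s))^{-1/2}$. For smaller $c$, the limiting coverage thus tends to zero.
\end{itemize}
\end{remark}

\subsection{Spectral density integrals}\label{Sec22}

Now let the innovations be real, centered and of unit variance, and consider
\begin{align}\label{eqX}
    X_k=\sum_{j\in\Z}\psi_j\varepsilon_{k-j},\qquad\sum_{j\in\Z}|j|^\alpha|\psi_j|<\infty,\qquad\alpha\in(1/2,1].
\end{align}
We assume $f>0$ on $[-\pi,\pi]$. The weight $w\not\equiv0$ is symmetric and H\"older continuous of some order greater than $1/2$. Let $E$ be standard exponential. We call a non-constant function $\phi$ on $(0,\infty)$ \emph{admissible} if there is a measurable $H$ with
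\[
    \phi(x)=\Exp H(xE)\quad\text{and}\quad\Exp H^2(xE)<\infty,\qquad x>0 .
\]
These are the functions that can be estimated without bias and with finite variance from one exponentially distributed periodogram ordinate \citep[cf.][]{Taniguchi1980}. They are analytic, and they include non-constant polynomials, the logarithm and $x^p$ for $p>-1/2$, $p\ne0$. With $\kappa\coloneqq\Exp\varepsilon_0^4-3$, we treat two cases:
\begin{itemize}
\item[(G)] $\phi$ is admissible and $\varepsilon_0$ is Gaussian;
\item[(P)] $\phi$, and hence $H$, is a non-constant polynomial, $\varepsilon_0$ has all moments, and $\kappa>-2$.
\end{itemize}
For the periodogram $I_m(\lambda)\coloneqq(2\pi m)^{-1}|\sum_{k=1}^mX_k\e^{-\imag k\lambda}|^2$, put
\[
    \Phi_{m,M}\coloneqq\frac{4\pi}{M}\sum_{0<j<M/2}w\Big(\frac{2\pi j}{M}\Big)H\Big(I_m\Big(\frac{2\pi j}{M}\Big)\Big).
\]
The estimator from $n$ observations is $T_n\coloneqq\Phi_{n,n}$. The sequential version in the manner of \citet{DetteKuehnert2026} keeps the frequency grid of the full sample:
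\begin{align}\label{eqW}
    \Phi_N(s)\coloneqq\Phi_{\lceil sN\rceil,N},\qquad
    W_N\coloneqq\frac{\Phi_N(1)-\Phi}{\big(\int_\D(\Phi_N(s)-\Phi_N(1))^2\,\dd s\big)^{1/2}} .
\end{align}
For $\phi(x)=x$, this is their statistic up to rounding conventions. For $k\ge1$, let $a_k(x)\coloneqq x^k\phi^{(k)}(x)/k!$ and
\begin{align}\label{eqtau}
    \tau_k^2\coloneqq4\pi\int_{-\pi}^{\pi}w^2a_k^2(f)\,\dd\lambda+\mathbf 1_{\{k=1\}}\,\kappa\bigg(\int_{-\pi}^{\pi}w\,a_1(f)\,\dd\lambda\bigg)^2 .
\end{align}
We will see that $\sigma^2\coloneqq\sum_k\tau_k^2\in(0,\infty)$. With $\omega_k\coloneqq\tau_k^2/\sigma^2$ and independent standard Brownian motions $\B_k$, define
\begin{align}\label{eqG}
    \mathcal G_\omega(s)\coloneqq\sum_{k\ge1}\sqrt{\omega_k}\,\frac{\B_k(A_k(s))}{s^k},\qquad
    A_k(s)\coloneqq\sum_{h\in\Z}\Big(\frac{\sin(\pi sh)}{\pi h}\Big)^{2k},\qquad s\in\D,
\end{align}
where the term $h=0$ equals $s^{2k}$. Note that $A_1(s)=s$ and $A_k(1)=1$.

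\begin{theorem}\label{Thm3}
Assume \textnormal{(G)} or \textnormal{(P)}.
\begin{itemize}
\item[\textnormal{(a)}] The estimators $T_n=\Phi_{n,n}$ satisfy \textnormal{(A1)--(A3)} with $\theta=\Phi$. Hence Theorems~\ref{Thm1} and~\ref{Thm2} apply to them.
\item[\textnormal{(b)}] The finite-dimensional distributions of $\{\sqrt N(\Phi_N(s)-\Phi)\}_{s\in\D}$ converge to those of $\sigma\mathcal G_\omega$, and
\[
    W_N\dto\W_\omega\coloneqq\frac{\mathcal G_\omega(1)}{\big(\int_\D(\mathcal G_\omega(s)-\mathcal G_\omega(1))^2\,\dd s\big)^{1/2}} .
\]
\item[\textnormal{(c)}] Let $\nu$ be Lebesgue measure on $\D$. For every $c>0$, we have $\Prob(|\W_\omega|\ge c)\le\Prob(|\W|\ge c)$, with equality if and only if $\phi$ is affine.
\end{itemize}
\end{theorem}

A limit may be pivotal without being Brownian. The next result determines when this happens.

\begin{theorem}\label{Thm4}
Fix $w$, $\alpha$ and $\phi$.
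\begin{itemize}
\item[\textnormal{(a)}] In case \textnormal{(G)}, the limit law of $W_N$ is the same for all processes \eqref{eqX} with $f>0$ if and only if
\[
    \phi(x)=ax^p+b\qquad\text{or}\qquad\phi(x)=a\log x+b,
\]
where $a\ne0$, $b\in\R$ and $p\in(-1/2,\infty)\setminus\{0\}$. The weights are then $\omega_k\propto\binom pk^2$ and $\omega_k=6/(\pi k)^2$, respectively.
\item[\textnormal{(b)}] In case \textnormal{(P)}, the limit law is the same for all such processes and all permitted innovation distributions if and only if $\phi$ is affine.
\end{itemize}
\end{theorem}

In particular, $\phi(x)=x^2$ has a pivotal, non-Brownian limit under Gaussianity, with $\omega=(4/5,1/5,0,\dots)$. Two components with different covariances therefore need not prevent pivotality. What matters is whether their proportions depend on the model.

\section{Discussion}\label{Sec3}

The additional component found by \citet{DetteKuehnert2026} changes the limit of a self-normalized statistic. Our results show that, under cyclic symmetry and joint normality, such components can only increase the coverage of the usual interval. To justify that interval, it is enough to check a symmetry and a finite-dimensional central limit theorem. If exact coverage is wanted, the dyadic normalizer supplies it with the same point estimator and the same critical values.

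Theorem~\ref{Thm1} concerns scalar parameters and quadratic normalizers. We do not know whether it extends to the matrix normalizer of \citet{Shao2010} or to normalizers based on a supremum or a range. Theorem~\ref{Thm4} classifies the statistics \eqref{eqW}. It is not an impossibility result for other constructions, as Theorem~\ref{Thm3}(a) shows. Finally, for non-Gaussian innovations we have verified (A1)--(A3) only for polynomial $\phi$.

\section{Proofs}\label{Sec4}

We write $\lesssim$ for inequalities up to a constant that does not depend on sample sizes or summation indices. Two sequences of random vectors \emph{merge} if the bounded Lipschitz distance between their laws tends to zero. For a function $x$, put
\[
    \mathcal Q(x)\coloneqq\int(x(s)-x(1))^2\,\nu(\dd s).
\]
All processes are taken jointly measurable. A sequence of processes $G_N$ is \emph{dominated} if $\Exp G_N^2(s)\lesssim1/s$ uniformly in $N$ and $s$, and $(G_N^2(s))_N$ is uniformly integrable for each $s$.

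\subsection{Proof of Theorem \ref{Thm1}}\label{Sec41}

Step~1 replaces the recursive estimates by a Gaussian vector. Step~2 bounds its covariance determinants and proves (a). Step~3 proves (b).

\paragraph{Step~1.} By (A1) and (A2), $u_n(\varepsilon_1,\dots,\varepsilon_n)\dto\mathcal N(0,1)$. Truncate this variable at a level tending to infinity so slowly that its first two moments converge to $0$ and $1$, and standardize it. For the finitely many $n$ where the variance vanishes, take any standardized symmetric function instead. This gives cyclic functions $U_n$ of $\varepsilon_1,\dots,\varepsilon_n$ with
\[
    \Exp U_n=0,\qquad\Exp U_n^2=1,\qquad Z_n-U_n=o_{\Prob}(1).
\]
Since $U_n\dto\mathcal N(0,1)$, the sequence $(U_n^2)$ is uniformly integrable. Under (A3), it follows that $Z_n-U_n\to0$ in $L^2$.

Let $(\xi_n)$ be a centered Gaussian sequence with the covariances of $(U_n)$. For $m=\lceil sN\rceil$, put
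\[
    G_N(s)\coloneqq\sqrt{N/m}\,Z_m,\qquad G_N'(s)\coloneqq\sqrt{N/m}\,\xi_m .
\]
Then $\mathcal Q(G_N)=NV_N^2/\sigma^2$. The sequence $G_N'$ is dominated, and so is $G_N$ under (A3). By (A2) and uniform integrability, every weak limit point of a finite-dimensional distribution of $G_N$ is centered Gaussian, with covariances equal to the limits of those of $G_N'$ along the same subsequence. Hence the finite-dimensional distributions of $G_N$ and $G_N'$ merge.

\paragraph{Step~2.} Let $i<j$. Any linear combination $Y$ of $U_1,\dots,U_i$ is a function of $\varepsilon_1,\dots,\varepsilon_i$. By Lemma~\ref{Lem1},
\[
    \Exp(U_j-Y)^2\ge1-\Var\Exp[U_j\mid\varepsilon_1,\dots,\varepsilon_i]\ge1-i/j .
\]
A Gram determinant is the product of the successive squared regression residuals. Thus, for $i_1<\dots<i_{r+1}=N$,
\[
    \det\Cov(\xi_{i_1},\dots,\xi_{i_{r+1}})\ge\prod_{l=1}^r\Big(1-\frac{i_l}{i_{l+1}}\Big).
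\]
Multiplication by $\prod_lN/i_l$ shows that $G_{N,i}\coloneqq\sqrt{N/i}\,\xi_i$ satisfies condition \eqref{eqdet} of Lemma~\ref{Lem2}.

The means $\Exp\mathcal Q(G_N')$ are bounded. Every subsequence therefore has a further subsequence along which they converge and $(\xi_N,\mathcal Q(G_N'))$ has a weak limit $(Z,Q)$. Along it, Lemmas~\ref{Lem3} and~\ref{Lem2} give
\begin{align}\label{eqchain}
    \limsup\Prob(|T_N-\theta|\ge cV_N)\le\Prob(Z^2\ge c^2Q)\le\Prob(|\W|\ge c).
\end{align}
This proves (a).

\paragraph{Step~3.} Assume (A3), and put
\[
    d_N(s)\coloneqq1-\sqrt{N/m}\,\Exp(U_mU_N),\qquad m=\lceil sN\rceil .
\]
Lemma~\ref{Lem1} and the Cauchy--Schwarz inequality give $0\le d_N\le2$. By Step~1 and dominated convergence, the expression in (ii) is $\sigma^2\int d_N\,\dd\nu+o(1)$. Moreover,
\[
    \Exp\mathcal Q(G_N')=\int(s^{-1}-1)\,\nu(\dd s)+2\int d_N\,\dd\nu+o(1).
\]
If (ii) fails, the subsequence in Step~2 can be chosen with $\Delta>0$ in Lemma~\ref{Lem2}. The second inequality in \eqref{eqchain} is then strict for every $c$. Hence (i) implies (ii).

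If (ii) holds, every subsequence has a further one along which $d_N\to0$ on a set of full $\nu$-measure. We add the point $1$ to this set. Let $s\le t$ belong to it, and put $m=\lceil sN\rceil$, $n=\lceil tN\rceil$ and $Y=\Exp[U_N\mid\varepsilon_1,\dots,\varepsilon_n]$. By Lemma~\ref{Lem1},
\[
    \Exp\big(\sqrt{n/N}\,U_n-Y\big)^2\le2(n/N)\,d_N(t)\to0 .
\]
Consequently, $\sqrt{n/N}\,\Exp(U_mU_n)=\Exp(U_mU_N)+o(1)\to\sqrt s$, that is, $\Cov(G_N'(s),G_N'(t))\to1/t$. This is the covariance of $\B(s)/s$. Applying Lemma~\ref{Lem3} to $G_N$ and this process gives (iii). Finally, (iii) implies (i), because $\W$ has a continuous distribution. \hfill\qed

\subsection{Proof of Theorem \ref{Thm2}}\label{Sec42}

\paragraph{Step~1.} Put $Y_{\ell,k}\coloneqq(Z(I_{\ell+1,2k-1})-Z(I_{\ell+1,2k}))/\sqrt2$. We show that, for fixed $L$, the variables $Z_N$ and $Y_{\ell,k}$, $\ell\le L$, converge jointly to independent standard normal variables.

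Let $U(I)$ be the function $U_{|I|}$ from Section~\ref{Sec41}, evaluated at the innovations in $I$. By stationarity, replacing $Z(I)$ by $U(I)$ causes an error tending to zero in $L^2$. The contrast
\[
    \big(U(I_{\ell+1,2k-1})-U(I_{\ell+1,2k})\big)/\sqrt2
\]
has variance one, since its two blocks are disjoint. It is independent of $U(I)$ if $I\cap I_{\ell,k}=\emptyset$. If $I\supset I_{\ell,k}$, it is uncorrelated with $U(I)$ by the second assertion of Lemma~\ref{Lem1}, since its two blocks have equal length. One of these two cases applies to $I_{0,1}$ and to each block in any other contrast of level at most $\ell$. The covariance matrix is therefore the identity. Together with (A2) and uniform integrability, this proves the claim.

\paragraph{Step~2.} By \eqref{eqC},
\[
    \frac{\sqrt N}{\sigma}C_N(s)=\sum_{\ell}\Big(\frac{N}{2^{\ell+1}n_{\ell+1}}\Big)^{1/2}2^{-\ell/2}\sum_{k=1}^{2^\ell}Y_{\ell,k}\,\Lambda(2^\ell s-k+1).
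\]
The first factor is at most $\sqrt2$ and tends to $1$ for fixed $\ell$. By (A3), the $Y_{\ell,k}$ are bounded in $L^2$. At a given $s$, at most one tent per level is non-zero, and its value is at most $\min(2^\ell s,1)$. The levels $\ell>L$ thus contribute a term whose second moment is
\[
    \lesssim\Big(\sum_{\ell>L}2^{-\ell/2}\min(2^\ell s,1)\Big)^2\lesssim\min(s,2^{-L}),
\]
uniformly in $N$. Its integral against $s^{-2}\nu(\dd s)$ tends to zero as $L\to\infty$. The same bound holds for the L\'evy--Ciesielski series of the Brownian bridge, which has independent standard normal coefficients and no first factor. Step~1 now yields
\[
    \big(Z_N,\sqrt NC_N/\sigma\big)\dto\big(\B(1),\{\B(s)-s\B(1)\}_s\big)\qquad\text{in }\R\times L^2(s^{-2}\nu).
\]
The norm of the bridge is almost surely positive, so the continuous mapping theorem applies. \hfill\qed

\subsection{Proof of Theorem \ref{Thm3}}\label{Sec43}

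Let $L_k$ be the Laguerre polynomials, which form an orthonormal basis for the law of $E$. Their generating function gives $\sum_{k\ge0}\Exp[H(xE)L_k(E)]u^k=\phi(x(1-u))$ for $|u|<1$. Hence $\phi$ is analytic, and
\begin{align}\label{eqLag}
    \Exp[H(xE)L_k(E)]=(-1)^ka_k(x),\qquad\sum_{k\ge1}a_k^2(x)=\Var H(xE).
\end{align}
The last quantity is positive and continuous in $x$. Since $\kappa>-2$ and $(\int wa_1(f))^2\le2\pi\int w^2a_1^2(f)$, we obtain $\tau_1^2\ge0$ and $0<\sigma^2<\infty$.

A \emph{window} is a block $I$ of length $m\ge2$ together with an integer $M\in[m,2m]$. For $\lambda_j=2\pi j/M$, $0<j<M/2$, and $\Xi(\lambda)\coloneqq\sum_l\psi_l\e^{-\imag l\lambda}$, put
\[
    J_j\coloneqq\frac1{\sqrt{2\pi m}}\sum_{k\in I}X_k\e^{-\imag k\lambda_j},\qquad
    \widetilde J_j\coloneqq\frac{\Xi(\lambda_j)}{\sqrt{2\pi m}}\sum_{k\in I}\varepsilon_k\e^{-\imag k\lambda_j}.
\]
Let $S\coloneqq(4\pi/M)\sum_jw(\lambda_j)H(|J_j|^2)$, and define $\widetilde S$ in the same way from $\widetilde J_j$. Steps~1--6 establish three facts.
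\begin{itemize}
\item[(F1)] Uniformly over windows, $\Exp S$ and $\Exp\widetilde S$ equal $\Phi+o(M^{-1/2})$, while $\Var\widetilde S=O(M^{-1})$ and $\Var(S-\widetilde S)=o(M^{-1})$.
\item[(F2)] For finitely many windows in $\{1,\dots,N\}$ with $M$ of order $N$, the vector of the variables $\sqrt N(\widetilde S-\Exp\widetilde S)$ merges with a centered Gaussian vector having the same covariances.
\item[(F3)] Let $\widetilde S_s$ belong to $I=\{1,\dots,\lceil sN\rceil\}$ and $M=N$. For $s\le t$ in $\D$,
\[
    N\Cov(\widetilde S_s,\widetilde S_t)\to\sum_{k\ge1}\tau_k^2\frac{A_k(s)}{(st)^k}.
\]
\end{itemize}
Step~7 deduces (a) and (b), and Step~8 proves (c).

\paragraph{Step~1.} We begin with bounds for the Fourier transforms. Write $J_j=\sum_vb_j(v)\varepsilon_v$, where
\[
    b_j(v)=(2\pi m)^{-1/2}\e^{-\imag v\lambda_j}\sum_l\psi_l\e^{-\imag l\lambda_j}\mathbf 1_I(v+l).
\]
The coefficients $\widetilde b_j$ of $\widetilde J_j$ have $\mathbf 1_I(v)$ in place of $\mathbf 1_I(v+l)$. Write $\|\cdot\|$ for Hilbert space norms. For arbitrary vectors $y_j$,
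\begin{align}\label{eqb}
    \|b_j\|_\infty\lesssim M^{-1/2},\qquad\|b_j-\widetilde b_j\|\lesssim M^{-1/2},\qquad
    \Big\|\sum_jb_j\otimes y_j\Big\|^2\lesssim\sum_j\|y_j\|^2 .
\end{align}
The first two bounds follow from $\sum_l(1+|l|^{1/2})|\psi_l|<\infty$. For the third, Parseval's identity modulo $M$, together with $m\le M\le2m$, gives $\sum_j|\langle x,b_j\rangle|^2\lesssim\|x\|^2$. This implies the bound for scalars $y_j$ by duality, and for vectors coordinatewise. In particular, $\|b_j\|\lesssim1$. The first and third bounds also hold for $\widetilde b_j$ and for complex conjugates.

The autocovariances satisfy $\sum_h|h|^\alpha|\gamma_h|<\infty$. Expanding in these autocovariances and bounding a geometric sum gives
\begin{align}\label{eqmom}
    \Exp|J_j|^2=f(\lambda_j)+O(M^{-\alpha}),\qquad|\Exp J_j^2|\lesssim(M\sin\lambda_j)^{-1}.
\end{align}
Further, $|m^{-1}\sum_{k\in I}\e^{-2\imag k\lambda_j}|\le(m\sin(\pi/(2m)))^{-1}\le2^{-1/2}$. Since $f$ is bounded away from $0$ and $\infty$, so are the eigenvalues of the covariance matrix of $(\Re J_j,\Im J_j)$, uniformly over windows and $j$.

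By \eqref{eqb}, joint cumulants of $J_j$ and $\overline J_j$ of order $r\ge2$ are $O(M^{1-r/2})$. Their joint moments of odd order are therefore $O(M^{-1/2})$. Those of even order differ from their values under Gaussian innovations by $O(M^{-1})$. All these statements hold for $\widetilde J_j$ as well.

\paragraph{Step~2.} We next bound the bias. For Gaussian innovations, $\Exp H(|J_j|^2)$ is a smooth function of the covariance matrix of $(\Re J_j,\Im J_j)$, as is seen by differentiating the normal density. It is Lipschitz on the compact range from Step~1, and it equals $\phi(x)$ at $(x/2)\Id$. Hence, in both cases (G) and (P),
\[
    \Exp H(|J_j|^2)=\phi(f(\lambda_j))+O\big(M^{-\alpha}+(M\sin\lambda_j)^{-1}\big).
\]
The average of the errors is $O(M^{-\alpha}+M^{-1}\log M)$. The function $w\phi(f)$ is H\"older continuous of order greater than $1/2$, so the Riemann sum gives $\Exp S=\Phi+o(M^{-1/2})$. The same holds for $\widetilde S$.

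\paragraph{Step~3.} We reduce case (G) to polynomials. By Step~1, there is $x_0\ge\max f$ such that the densities of $J_j$ and $\widetilde J_j$ are $\lesssim\e^{-|z|^2/x_0}$. Thus $\Exp H^2(|J_j|^2)\lesssim\|H\|_*^2\coloneqq\int_0^\infty H^2(y)\e^{-y/x_0}\dd y$.

Let $\Pi_j$ be the orthogonal projection of the real space $\ell^2(\Z)$ onto the span of $\Re b_j$ and $\Im b_j$. The eigenvalue bound gives $\|\Pi_jx\|^2\lesssim|\langle x,b_j\rangle|^2$, so that $\sum_j\Pi_j\le C\Id$. For every $q\ge1$, it follows that $\sum_j\Pi_j^{\otimes q}\le\sum_j\Pi_j\otimes\Id\le C\Id$. If $y_j$ lies in the range of $\Pi_j^{\otimes q}$ and $y=\sum_jy_j$, then
\[
    \|y\|^2=\sum_j\langle y_j,\Pi_j^{\otimes q}y\rangle\le\Big(C\sum_j\|y_j\|^2\Big)^{1/2}\|y\| .
\]
The $q$th Wiener chaos kernel of $H(|J_j|^2)$ lies in this range. Summing over $q$, and arguing in the same way for $\widetilde S$, we obtain
\[
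    M\Var S+M\Var\widetilde S\lesssim\|H\|_*^2 .
\]
Moreover, $A_k(s)/s^{2k}\le A_1(s)/s^2=1/s$. By \eqref{eqLag}, the limit in (F3) is therefore a quadratic form in $H$ that is continuous for $\|\cdot\|_*$. Polynomials are dense for this norm. Hence it suffices to prove the remaining parts of (F1)--(F3) in case (P).

\paragraph{Step~4.} We expand $S$, first for $H(y)=y^d$. Write $|J_j|^{2d}=\prod_{i=1}^{2d}J_j^{(i)}$, where $d$ factors equal $J_j$ and $d$ equal $\overline J_j$, and let $b_j^{(i)}$ be their coefficients. We use generalized Wick products \citep{GiraitisSurgailis1986}, defined by the formal identity ${:}\e^{\langle z,Y\rangle}{:}=\e^{\langle z,Y\rangle}/\Exp\e^{\langle z,Y\rangle}$. They are multilinear and factorize over independent variables. The polynomials $p_r(\varepsilon_0)={:}\varepsilon_0^r{:}$, $r\geq1$, are centered, with $p_1(x)=x$ and $p_2(x)=x^2-1$. The defining identity gives
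\[
    |J_j|^{2d}=\sum_{A\subset\{1,\dots,2d\}}c_{j,A}\;{:}\prod_{i\in A}J_j^{(i)}{:}\,,\qquad c_{j,A}\coloneqq\Exp\prod_{i\notin A}J_j^{(i)} .
\]
Group equal innovation indices. Then $\sqrt M(S-\Exp S)$ becomes a sum, over $A\ne\emptyset$ and partitions $\mathcal P$ of $A$, of the terms
\[
    \sum_{(v_B)\text{ distinct}}g_{A,\mathcal P}(v)\prod_{B\in\mathcal P}p_{|B|}(\varepsilon_{v_B}),\qquad
    g_{A,\mathcal P}\coloneqq\frac{4\pi}{\sqrt M}\sum_jw(\lambda_j)c_{j,A}\bigotimes_{B\in\mathcal P}\prod_{i\in B}b_j^{(i)},
\]
where the last product is pointwise. Summands with different index sets are orthogonal, so the $L^2$ norm of such a term is $\lesssim\|g_{A,\mathcal P}\|$.

Put $r=|A|-|\mathcal P|$. By \eqref{eqb}, each tensor product has norm $\lesssim M^{-r/2}$. If $\mathcal P$ contains a singleton, the third bound in \eqref{eqb} gives $\|g_{A,\mathcal P}\|\lesssim M^{-r/2}\max_j|c_{j,A}|$. By Step~1, this tends to zero unless $r=0$ and $|A|$ is even. If $\mathcal P$ has no singleton, the triangle inequality gives $\|g_{A,\mathcal P}\|\lesssim M^{(1-r)/2}$, which tends to zero unless $|A|=2$.

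Let $g_q$ be the symmetrized real part of the sum of the kernels with $|A|=q$ and $r=0$. Extend this definition linearly to polynomials $H$. Up to an error tending to zero in $L^2$, the variable $\sqrt M(S-\Exp S)$ equals
\begin{align}\label{eqexp}
    \sum_{q\ge2\text{ even}}\ \sum_{v_1,\dots,v_q\text{ distinct}}g_q(v_1,\dots,v_q)\,\varepsilon_{v_1}\cdots\varepsilon_{v_q}+\sum_vg_2(v,v)(\varepsilon_v^2-1),
\end{align}
with finitely many $q$ and $\|g_q\|\lesssim1$.

Replacing one factor $b_j$ by $\widetilde b_j$ changes $g_q$ by $O(M^{-1/2})$ in norm. Indeed, $q\ge2$ leaves another factor to which the third bound in \eqref{eqb} applies. The coefficients $c_{j,A}$ change by $O(M^{-1/2})$ if $J_j$ is replaced by $\widetilde J_j$, or if the innovations are replaced by Gaussian ones. Hence \eqref{eqexp} holds with the same kernels for $S$ and $\widetilde S$, and for the given and the Gaussian innovations. This completes (F1). From now on we use the kernels built from $\widetilde b_j$.

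\paragraph{Step~5.} We prove (F2), following the strategy of \citet{NourdinEtAl2010}. A linear combination of the variables in (F2) again has the form \eqref{eqexp}, with indices in $\{1,\dots,N\}$. Its kernels have three properties.

First, fixing one index and applying \eqref{eqb} to another factor gives $\|g_q(v,\cdot)\|\lesssim N^{-1/2}$ uniformly in $v$. Second, regard $g_q$ as a matrix whose rows are indexed by $r$ of its coordinates, $1\le r<q$. Applying \eqref{eqb} to both groups of coordinates shows that its operator norm is $\lesssim N^{-1/2}$. Third, this operator norm bound persists for the kernel $g_q^\circ$ obtained by deleting entries with repeated indices. For $q\ge4$, the deleted part has norm $\lesssim N^{-1/2}$ by the singleton bound in Step~4. For $q=2$, it is a diagonal matrix with entries $O(N^{-1/2})$.

Replace the pairs $(\varepsilon_v,\varepsilon_v^2-1)$ in \eqref{eqexp}, one at a time, by independent centered Gaussian pairs with the same covariance matrix. This preserves the variance. The expression is affine in the $v$th pair, with coefficients independent of that pair. By the first property, the two slopes are $O(N^{-1/2})$ in $L^2$. The same holds in $L^3$, because these norms are equivalent on multilinear polynomials of bounded degree in independent standardized variables with bounded third absolute moments \citep[Section~3]{MosselEtAl2010}. By Taylor's formula, each replacement changes the expectation of a test function with three bounded derivatives by $O(N^{-3/2})$. The total change is $O(N^{-1/2})$.

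The result is a Gaussian variable plus multiple Wiener integrals with kernels $g_q^\circ$. A finite sum of multiple Wiener integrals of different orders is asymptotically normal, with the limiting variance, if the norms of the kernels converge and their contractions $g_q^\circ\otimes_rg_q^\circ$, $1\le r<q$, tend to zero \citep{NualartPeccati2005,PeccatiTudor2005}. The norm of such a contraction is at most $\|g_q^\circ\|$ times the operator norm above, hence $O(N^{-1/2})$. Passing to subsequences and using the Cram\'er--Wold device proves (F2).

\paragraph{Step~6.} We prove (F3), first for Gaussian innovations. Let $m=\lceil sN\rceil$ and $n=\lceil tN\rceil$, with Fourier transforms $\widetilde J_j$ and $\widetilde J_l'$. Since $\min(j+l,N-j-l)\ge1+|j-l|$, summing geometric series gives
\[
    \big|\Exp\widetilde J_j\overline{\widetilde J_l'}\big|+\big|\Exp\widetilde J_j\widetilde J_l'\big|\lesssim(1+|j-l|)^{-1}.
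\]
Every pairing in Isserlis's formula for $\Cov(H(|\widetilde J_j|^2),H(|\widetilde J_l'|^2))$ contains at least two cross pairs. This covariance is thus $O((1+|j-l|)^{-2})$.

Fix $h=l-j$, and let $\lambda_j\to\lambda\in(0,\pi)$. Then $(\widetilde J_j,\widetilde J_l')/\sqrt{f(\lambda)}$ converges to a circular complex Gaussian pair $(\zeta,\zeta')$ with unit variances and
\[
    |\Exp\zeta\overline{\zeta'}|^2=\varrho_h\coloneqq\frac1{st}\Big(\frac{\sin(\pi sh)}{\pi h}\Big)^2 .
\]
The Hille--Hardy formula states that $\Exp[L_k(|\zeta|^2)L_{k'}(|\zeta'|^2)]=\mathbf 1_{\{k=k'\}}\varrho_h^k$. By \eqref{eqLag}, the covariance converges to $\sum_{k\ge1}a_k^2(f(\lambda))\varrho_h^k$. Dominated convergence in $h$ and $\lambda$, together with $\sum_h\varrho_h^k=A_k(s)/(st)^k$, gives (F3) for Gaussian innovations.

The covariance of two expressions \eqref{eqexp} depends on the innovation law only through $\Var(\varepsilon_0^2)=2+\kappa$. In general we must therefore add $\kappa\sum_vg_2(v,v)g_2'(v,v)$, where $g_2'$ belongs to $\widetilde S_t$. Let $H(y)=y^d$, so that $\phi(x)=d!\,x^d$. There are $d^2$ sets $A$ consisting of a conjugate pair. For these, $c_{j,A}$ equals $(d-1)!f^{d-1}(\lambda_j)$, and for the other pairs it equals zero, in both cases up to errors whose average modulus over $j$ vanishes by Step~1. Since $|\widetilde b_j(v)|^2=f(\lambda_j)\mathbf 1_I(v)/m$, we obtain, uniformly in $v$,
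\[
    g_2(v,v)=\mathbf 1_I(v)\frac{\sqrt N}{m}\bigg(\int_{-\pi}^{\pi}w\,a_1(f)\,\dd\lambda+o(1)\bigg).
\]
By linearity, this holds for every polynomial. The additional term converges to $\kappa(\int wa_1(f))^2/t$, which proves (F3).

\paragraph{Step~7.} If $I=\{1,\dots,n\}$ and $M=n$, a cyclic shift of the innovations multiplies each $\widetilde J_j$ by a number of modulus one. So $\widetilde S$ is cyclic, and (F1) gives (A1). By (F1) and (F3) with $s=t=1$, we have $\Exp Z_n^2\to1$. Together with (F1) and (F2), this gives (A2), and then (A3). Part (a) follows.

In the same way, (F1)--(F3) show that the processes $\sqrt N(\Phi_N(s)-\Phi)/\sigma$ are dominated and that their finite-dimensional distributions converge to those of $\mathcal G_\omega$. The Gaussian element $\mathcal G_\omega-\mathcal G_\omega(1)$ of $L^2(\D)$ is non-zero by Step~8, so its norm is almost surely positive. Lemma~\ref{Lem3} yields (b).

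\paragraph{Step~8.} Let $\chi_k$ be the density of a sum of $2k$ independent uniform variables on $[-1/2,1/2]$. It is symmetric and unimodal. By Poisson summation,
\[
    A_k(s)=s^{2k-1}\beta_k(s),\qquad\beta_k(s)\coloneqq\sum_{h\in\Z}\chi_k(h/s).
\]
Thus $\beta_k$ is non-decreasing, and $A_k$ is increasing. The terms $|h|\le1$ in \eqref{eqG} give $\beta_k(1/2)\ge\frac12(1+2(4/\pi^2)^k)$. For $s<t$ in $\D$ and $u=s/t\ge1/2$, it follows that
\begin{align*}
    \frac{A_k(s)}{s^{2k}}\Big(1-\frac{A_k(s)}{A_k(t)}\Big)
    &\ge\frac{\beta_k(1/2)}{s}(1-u)\sum_{i=0}^{2k-2}u^i\\
    &\ge\big(1+2(4/\pi^2)^k\big)\big(1-2\cdot4^{-k}\big)\Big(\frac1s-\frac1t\Big).
\end{align*}
For $k\ge2$, the product of the first two factors exceeds one, because $(16/\pi^2)^k(1-2\cdot4^{-k})>1$. For $k=1$, the left-hand side equals $1/s-1/t$.

Put $\mathcal G_k(s)\coloneqq\B_k(A_k(s))/s^k$. For $s_1<\dots<s_{r+1}=1$ in $\D$, independence of Brownian increments gives
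\begin{align}\label{eqdetk}
    \det\Cov\big(\mathcal G_k(s_1),\dots,\mathcal G_k(s_{r+1})\big)
    =\prod_{l=1}^r\frac{A_k(s_l)}{s_l^{2k}}\Big(1-\frac{A_k(s_l)}{A_k(s_{l+1})}\Big)
    \ge\prod_{l=1}^r\Big(\frac1{s_l}-\frac1{s_{l+1}}\Big).
\end{align}
By concavity of $\log\det$, the lower bound also holds for $\mathcal G_\omega$. This process is mean-square continuous, so Lemma~\ref{Lem2} applies to $G_{N,i}=\mathcal G_\omega(i/N)$ with $Q=\mathcal Q(\mathcal G_\omega)$ and
\[
    \Delta=\sum_k\omega_k\int_\D\Big(\Exp\big(\mathcal G_k(s)-\mathcal G_k(1)\big)^2-(s^{-1}-1)\Big)\dd s .
\]
The expectation is at least the conditional variance of $\mathcal G_k(s)$ given $\mathcal G_k(1)$, which is the determinant \eqref{eqdetk} for $r=1$. Hence the integral is zero for $k=1$ and positive for $k\ge2$. The inequality in (c) is therefore strict unless $\omega_1=1$, in which case $\W_\omega$ has the law of $\W$. By analyticity, $\omega_1=1$ holds precisely for affine $\phi$. \hfill\qed

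\subsection{Proof of Theorem \ref{Thm4}}\label{Sec44}

We define $\mathcal G_\omega$ and $\W_\omega$ for every probability vector $\omega$. Steps~1--2 show that the law of $\W_\omega$ determines a strictly concave function of $\omega$. Step~3 shows that, outside the stated cases, the attainable weights are dense in a line segment.

\paragraph{Step~1.} Let $\Gamma_\omega$ be the covariance function of $\mathcal G_\omega$, and put $\gamma_\omega=\Gamma_\omega(\cdot,1)$ and $Z=\mathcal G_\omega(1)$. The residual $R_\omega\coloneqq\mathcal G_\omega-\gamma_\omega Z$ is independent of $Z$. With norms in $L^2(\D)$, the denominator of $\W_\omega$ differs from $\|R_\omega\|$ by at most $C|Z|$, where $C=\|\gamma_\omega-1\|$. For small $\delta$, the probability $\Prob(|\W_\omega|\le\delta)$ thus lies between the two values $\Prob(|Z|\le\delta\|R_\omega\|/(1\pm C\delta))$. By dominated convergence,
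\[
    \lim_{\delta\downarrow0}\delta^{-1}\Prob(|\W_\omega|\le\delta)=\sqrt{2/\pi}\,F(\omega),\qquad F(\omega)\coloneqq\Exp\|R_\omega\| .
\]
So the law of $\W_\omega$ determines $F(\omega)$. Using the same Brownian motions for all $\omega$ in \eqref{eqG}, we also see that $F$ is continuous for the $\ell^1$ distance.

\paragraph{Step~2.} Let $K_\omega$ be the covariance operator of $R_\omega$, with kernel $\Gamma_\omega-\gamma_\omega\otimes\gamma_\omega$. The identity $\sqrt x=(4\pi)^{-1/2}\int_0^\infty(1-\e^{-ux})u^{-3/2}\dd u$ gives
\[
    F(\omega)=\frac1{\sqrt{4\pi}}\int_0^\infty\big(1-\det(\Id+2uK_\omega)^{-1/2}\big)u^{-3/2}\,\dd u .
\]
Let $\omega\ne\omega'$ and $\bar\omega=(\omega+\omega')/2$. Since $\Gamma_\omega(1/2,t)=\sum_k\omega_k2^kA_k(1/2)t^{-k}$ is a power series in $1/t$, we have $\Gamma_\omega\ne\Gamma_{\omega'}$. The kernels are continuous, so $K_\omega\ne K_{\omega'}$ or $\gamma_\omega\ne\gamma_{\omega'}$ in $L^2(\D)$. Moreover,
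\[
    K_{\bar\omega}=\tfrac12(K_\omega+K_{\omega'})+\tfrac14(\gamma_\omega-\gamma_{\omega'})^{\otimes2}.
\]
On positive trace-class operators, $K\mapsto\log\det(\Id+2uK)$ is strictly increasing and strictly concave. Hence $\det(\Id+2uK_{\bar\omega})^{-1/2}$ is strictly smaller than the geometric mean, and so the arithmetic mean, of its values at $\omega$ and $\omega'$. Therefore
\begin{align}\label{eqconc}
    F(\bar\omega)>\tfrac12\big(F(\omega)+F(\omega')\big).
\end{align}

\paragraph{Step~3.} Suppose that the limit law does not depend on $f$ in case (G). Then $F$ is constant on the $\ell^1$ closure of the attainable weights. Every smooth, positive, symmetric and periodic $f$ is attainable: take the Fourier coefficients of $\sqrt{2\pi f}$ as $\psi_j$.

Fix $x,y>0$ and $\lambda_0\in[0,\pi]$. Choose such functions $f$ with values between $x$ and $y$ which, outside sets of vanishing measure, equal $x$ for $|\lambda|\le\lambda_0$ and $y$ otherwise. By \eqref{eqtau} and \eqref{eqLag}, the vectors $(\tau_k^2)_k$ converge in $\ell^1$ to a positive multiple of
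\[
    \big(ua_k^2(x)+(1-u)a_k^2(y)\big)_{k\ge1},\qquad u=\int_{-\lambda_0}^{\lambda_0}w^2\,\dd\lambda\Big/\int_{-\pi}^{\pi}w^2\,\dd\lambda .
\]
As $\lambda_0$ varies, $u$ takes every value in $[0,1]$. After normalization, these vectors fill a segment on which $F$ is constant. By \eqref{eqconc}, the segment is a point. Thus $a_k^2(x)/\sum_la_l^2(x)$ does not depend on $x$.

Since $\phi$ is not constant, it follows that $\phi'$ never vanishes and that $x\phi''(x)/\phi'(x)=2a_2(x)/a_1(x)$ has constant modulus. By continuity, it equals a constant $p-1$. Hence $\phi'$ is a multiple of $x^{p-1}$, and $\phi$ has one of the two stated forms. For these,
\[
    a_k(x)=a\binom pkx^p\qquad\text{and}\qquad a_k(x)=a\,\frac{(-1)^{k-1}}k,
\]
respectively. The first sequence is square summable precisely for $p>-1/2$. Conversely, these formulas show that $\omega$ does not depend on $f$ and has the stated values. This proves (a).

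In (b), the Gaussian submodel forces $\phi(x)=ax^p+b$ with an integer $p\ge1$. Suppose that $p\ge2$. Since $w\not\equiv0$, there is an attainable $f$ with $\int wf^p\,\dd\lambda\ne0$. Symmetric three-point distributions realize every $\kappa>-2$. As $\kappa$ varies, $\tau_1^2$ runs through an interval, while the other $\tau_k^2$ stay fixed and $\tau_2^2>0$. The weights fill a non-degenerate segment, so the limit law is not constant by \eqref{eqconc}. For affine $\phi$, we always have $\omega_1=1$. \hfill\qed

\appendix
\section{Auxiliary Results}\label{Sec5}

The first lemma is the cyclic form of a known inequality for symmetric statistics; compare \citet{EfronStein1981} and \citet{DemboEtAl2001}.

\begin{lemma}\label{Lem1}
Let $U$ be a square integrable cyclic function of $\varepsilon_1,\dots,\varepsilon_n$, and let $m\le n$. Then
\[
    \Var\Exp[U\mid\varepsilon_1,\dots,\varepsilon_m]\le\frac mn\Var U .
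\]
Moreover, for square integrable $h$, the value $\Exp[Uh(\varepsilon_{a+1},\dots,\varepsilon_{a+m})]$ is the same for all $0\le a\le n-m$.
\end{lemma}

\begin{proof}
Let $U=\sum_AU_A$ be the Hoeffding decomposition. The conditional expectation given $(\varepsilon_i)_{i\in I}$ has variance $\sum_{\emptyset\ne A\subset I}\Exp U_A^2$. This number is the same for the $n$ cyclic shifts $I$ of $\{1,\dots,m\}$. A non-empty set $A$ is contained in at most $m$ of them, so averaging gives the inequality. The second assertion follows by shifting the innovations cyclically.
\end{proof}

The next lemma is the comparison with Brownian motion. For given $N$, put $\nu_i\coloneqq\nu(((i-1)/N,i/N])$, and let $\mathcal I_N$ consist of $N$ and the indices $i<N$ with $\nu_i>0$.

\begin{lemma}\label{Lem2}
Let $(G_{N,i})_{i\in\mathcal I_N}$ be centered Gaussian vectors with $\Var G_{N,N}=1$. Assume that, for all $i_1<\dots<i_{r+1}=N$ in $\mathcal I_N$,
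\begin{align}\label{eqdet}
    \det\Cov(G_{N,i_1},\dots,G_{N,i_{r+1}})\ge\prod_{l=1}^r\Big(\frac N{i_l}-\frac N{i_{l+1}}\Big).
\end{align}
Put $Q_N\coloneqq\sum_i\nu_i(G_{N,i}-G_{N,N})^2$ and $v\coloneqq\int(s^{-1}-1)\,\nu(\dd s)$. Suppose that, along a subsequence, $(G_{N,N},Q_N)\dto(Z,Q)$ and $\Exp Q_N\to v+\Delta<\infty$. Then $\Delta\ge0$ and
\[
    \Prob(Z^2\ge c^2Q)\le\Prob(|\W|\ge c),\qquad c>0,
\]
with strict inequality if $\Delta>0$.
\end{lemma}

\begin{proof}
Regression on $Y_0\coloneqq G_{N,N}$ represents the vector $(\sqrt{\nu_i}(G_{N,i}-G_{N,N}))_{i<N}$, jointly in law with $Y_0$, as $K^{1/2}Y+hY_0$. Here $Y=(Y_i)$ is standard normal and independent of $Y_0$. By the Schur complement formula, the principal minor of $K$ with indices $i_1,\dots,i_r$ is $\nu_{i_1}\cdots\nu_{i_r}$ times the determinant in \eqref{eqdet}.

Let $K_0$ and $Q_N^0$ belong to the Brownian choice $G_{N,i}=(N/i)\B(i/N)$. For this choice, $h=0$ and \eqref{eqdet} is an equality. Each elementary symmetric function of the eigenvalues of a matrix is a sum of principal minors. Hence
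\begin{align}\label{eqsym}
    \text{every coefficient of }u\mapsto\det(\Id+uK)\text{ is at least that of }u\mapsto\det(\Id+uK_0).
\end{align}
In particular, $\Delta_N\coloneqq\Exp Q_N-\tr K_0=\tr K+\|h\|^2-\tr K_0\ge0$. Also, $\tr K_0\to v>0$, so that $\Delta_N\to\Delta$. Take $N$ large enough that $a\coloneqq c^2\tr K_0>0$.

Consider the quadratic form $Y_0^2-c^2\|K^{1/2}Y+hY_0\|^2$. Denote its largest eigenvalue by $\rho_0$ and the others by $-\rho_i$. The form is bounded above by $Y_0^2$, so $\rho_0\le1$. Its restriction to $Y_0=0$ has matrix $-c^2K$. By Cauchy's interlacing theorem, $\rho_i\ge c^2\kappa_i$ for a suitable ordering of the eigenvalues $\kappa_i$ of $K$. Taking the trace gives
\[
    \sum_{i\ge1}\rho_i=a+c^2\Delta_N-x,\qquad x\coloneqq1-\rho_0 .
\]
If $\rho_0\le0$, the form is almost surely negative, and \eqref{eqCraig} below is trivial. Otherwise, put $\mu_i\coloneqq\rho_i/\rho_0\ge c^2\kappa_i$. We have both $\sum_i\mu_i\ge a/(1-x)\ge a+ax$ and $\sum_i\mu_i\ge a+c^2\Delta_N-x$. Averaging these bounds with weights $1/(1+a)$ and $a/(1+a)$ eliminates $x$:
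\[
    \sum_i\mu_i\ge a+\delta_N,\qquad\delta_N\coloneqq\frac{ac^2\Delta_N}{1+a}.
\]
Use this for the linear coefficient and \eqref{eqsym} for the others. For $u\ge1$, we get
\[
    \prod_i(1+u\mu_i)\ge\det(\Id+uc^2K_0)+\delta_N .
\]
The formula of \citet{Craig1991} states that $\Prob(Y_0^2\ge y)=\frac2\pi\int_0^{\pi/2}\exp(-y/(2\sin^2\vartheta))\,\dd\vartheta$ for $y\ge0$. After diagonalizing the form, it gives
\begin{align}\label{eqCraig}
    \Prob(G_{N,N}^2\ge c^2Q_N)
    &=\frac2\pi\int_0^{\pi/2}\prod_i\Big(1+\frac{\mu_i}{\sin^2\vartheta}\Big)^{-1/2}\dd\vartheta\notag\\
    &\le\frac2\pi\int_0^{\pi/2}\Big(\det\Big(\Id+\frac{c^2K_0}{\sin^2\vartheta}\Big)+\delta_N\Big)^{-1/2}\dd\vartheta .
\end{align}

By dominated convergence, $Q_N^0$ converges in $L^1$ to the squared denominator $Q^0$ of $\W$. Therefore
\[
    \det(\Id+uK_0)^{-1/2}=\Exp\e^{-uQ_N^0/2}\to\Exp\e^{-uQ^0/2}\eqqcolon D(u)^{-1/2}>0 .
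\]
The portmanteau theorem now yields
\[
    \Prob(Z^2>c^2Q)\le\frac2\pi\int_0^{\pi/2}\Big(D\Big(\frac{c^2}{\sin^2\vartheta}\Big)+\frac{c^4v\Delta}{1+c^2v}\Big)^{-1/2}\dd\vartheta .
\]
The right-hand side is continuous in $c$, and $Z\ne0$ almost surely. Letting $c'\uparrow c$ gives the same bound for $\Prob(Z^2\ge c^2Q)$. Since $\B(1)$ is independent of $Q^0$, Craig's formula shows that the right-hand side equals $\Prob(|\W|\ge c)$ for $\Delta=0$. It is strictly smaller for $\Delta>0$.
\end{proof}

The last lemma explains why tightness is not needed. It applies along subsequences as well.

\begin{lemma}\label{Lem3}
Suppose that, for every $d$ and $\nu^{\otimes d}$-almost every $(s_1,\dots,s_d)$, the values of $G_N$ and $G_N'$ at $(1,s_1,\dots,s_d)$ merge. Let $G_N'$ be dominated, with $(G_N'(1),\mathcal Q(G_N'))\dto(Z,Q)$. Then
\[
    \limsup_{N\to\infty}\Prob\big(G_N^2(1)\ge c^2\mathcal Q(G_N)\big)\le\Prob(Z^2\ge c^2Q),\qquad c>0 .
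\]
If $G_N$ is also dominated, then $(G_N(1),\mathcal Q(G_N))\dto(Z,Q)$.
\end{lemma}

\begin{proof}
We may assume that $\nu$ is a probability measure. Define $\mathcal Q_L$ like $\mathcal Q$, with the integrand truncated at $L$. Draw $s_1,\dots,s_d$ independently from $\nu$, and independently of the processes. For every $x$, the average $d^{-1}\sum_i\min(L,(x(s_i)-x(1))^2)$ approximates $\mathcal Q_L(x)$ with an $L^1$ error of at most $L/\sqrt d$. This average is a Lipschitz function of $x(1),x(s_1),\dots,x(s_d)$. Condition on the $s_i$, let $N\to\infty$ using dominated convergence, and then let $d\to\infty$. It follows that $(G_N(1),\mathcal Q_L(G_N))$ and $(G_N'(1),\mathcal Q_L(G_N'))$ merge for fixed $L$, and hence also for a sequence $L_N\to\infty$ that grows slowly enough.

For a dominated sequence of processes, the expectation of $\mathcal Q-\mathcal Q_{L_N}$ tends to zero. Indeed, its integrand tends to zero for each $s$ and is $\lesssim1/s$. Consequently, $(G_N(1),\mathcal Q_{L_N}(G_N))\dto(Z,Q)$. The first assertion follows from $\mathcal Q\ge\mathcal Q_{L_N}$ and the portmanteau theorem. If $G_N$ is dominated, its truncation can be removed as well, which gives the second.
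\end{proof}

\end{document}
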